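\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newcommand{\e}{\textup{e}}
\renewcommand{\i}{\textup{i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\UU}{\mathcal U}
\newcommand{\FF}{\mathcal F}
\newcommand{\WW}{\mathbb W}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On the well-posedness and convergence of odd degree weighted B-spline collocation for Riesz fractional equations on arbitrary knots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Riesz fractional diffusion equation of order $\alpha\in(1,2)$ on $(0,1)$ with absorbing boundary conditions. We multiply the B-splines of odd degree $p\ge3$ that vanish to order $(p+1)/2$ at the endpoints by $(x(1-x))^{-(p+1-\alpha)/2}$, and we collocate at the knots. We prove that this method is uniquely solvable for every knot sequence, every such $p$ and every such $\alpha$, and that it is an orthogonal projection in a weighted Sobolev space. This gives error bounds with explicit constants on arbitrary knots. For analytic source terms, the convergence is exponential if $p$ is a small multiple of the inverse mesh size. On suitably graded knots with $n$ intervals and for fixed $p$, the method is uniformly stable in the maximum norm, and its error is $O(n^{-(p+1-\alpha)})$ for every source term in $H^{p+1-\alpha}$, despite the boundary singularities of the solution. No method using as many values of the source term has a better order on this class. On a family of knots refined geometrically towards both endpoints, the same order holds up to a logarithmic factor, and the row-scaled matrix in a suitable basis is exactly a symmetric positive definite Toeplitz matrix. Finally, we treat smooth advection and reaction terms on sufficiently fine meshes, and we extend the projection property to scattered points in a ball of any dimension.
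\end{abstract}

\section{Introduction}

Collocation is an attractive way to discretize fractional diffusion equations (FDEs), because it avoids the double singular integrals of Galerkin methods. Its analysis is harder, since high order collocation matrices are in general neither symmetric nor monotone. There is also a conflict between accuracy and structure. Solutions of FDEs are singular at the boundary and call for non-uniform meshes, while fast solvers usually rely on the Toeplitz structure produced by uniform ones.

We study these questions for the problem
\begin{equation}\label{eq:FDE}
\begin{cases}
Lu(x)=f(x), & x\in\Omega:=(0,1),\\
u(x)=0, & x\in\RR\setminus\Omega,
\end{cases}
\qquad
L:=\frac{{}_0D_x^\alpha+{}_xD_1^\alpha}{2\cos(\pi\alpha/2)},
\end{equation}
where $\alpha\in(1,2)$ and ${}_0D_x^\alpha$, ${}_xD_1^\alpha$ are the Riemann--Liouville derivatives. Equivalently, $Lu$ is the restriction to $\Omega$ of $(-\Delta)^{\alpha/2}u$. With $w(x):=x(1-x)$, the solution for $f=1$ is $w^{\alpha/2}/\Gamma(\alpha+1)$. Splines of fixed degree on uniform knots cannot approximate this function with order higher than $\alpha/2$ in the maximum norm.

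Mazza, Donatelli, Manni and Speleers \cite{MDMS} discretized \eqref{eq:FDE} by B-splines of degree $p$ on uniform knots, collocated at the Greville abscissae. They determined the spectral symbol of the matrices, and for smooth solutions they observed numerically the order $p+1-\alpha$ when $p$ is odd. They did not prove solvability or convergence. As further goals, they proposed non-uniform knots for non-smooth solutions, and fast solvers that are robust in $p$ and $\alpha$.

The convergence results that we know of for spline collocation of \eqref{eq:FDE} on non-uniform meshes are of low order. Piecewise linear collocation on graded meshes is analyzed in \cite{CDMSS} for $\alpha<1$. The piecewise linear schemes in \cite{KF} are shown to be solvable on general meshes for $\alpha<1$, but only on uniform meshes for $\alpha\ge1$. For pseudodifferential equations on closed curves, Arnold and Wendland \cite{AW} showed that nodal collocation with odd degree splines is a Galerkin method in a higher order Sobolev space. On open arcs the endpoint singularities obstruct this argument; a result for piecewise linear functions and the logarithmic kernel is in \cite{CES}. High order results for \eqref{eq:FDE} are available for $hp$ Galerkin methods \cite{FMMS} and for spectral methods with weighted Jacobi polynomials \cite{ABBM,MK}. The order of the latter is limited when advection or reaction terms are present \cite{HZ}.

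Here we show that a single weight removes the endpoint obstruction on all knot sequences at once. For odd $p\ge3$, we discard the first and the last $(p+1)/2$ B-splines, multiply the others by $w^{-(p+1-\alpha)/2}$, and collocate at the interior knots. Let $n$ be the number of knot intervals, $h$ their maximal length, and $u_X$ the collocation solution. We prove the following for every $\alpha\in(1,2)$.
\begin{enumerate}
\item[(a)] On arbitrary knots the collocation matrix is invertible. If $f\in H^{(p+1-\alpha)/2}(\Omega)$, then $u_X$ is the best approximation of $u$ in a Hilbert norm that does not depend on the knots (Theorem~\ref{thm:main}).
\item[(b)] On arbitrary knots and for smooth $f$, the error in this norm is at most $(h/\pi)^{(p+1-\alpha)/2}$, and a weighted residual is at most $(h/\pi)^{p+1-\alpha}$, times an explicit seminorm of $u$ (Theorem~\ref{thm:explicit}). For analytic $f$ and a suitable $p$ proportional to $1/h$, the maximum error is $O(\e^{-c/h})$ (Corollary~\ref{cor:exp}).
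\item[(c)] On sufficiently graded knots and for fixed $p$, the method is uniformly stable in the maximum norm, and
\[
\|u-u_X\|_\infty\le Cn^{-(p+1-\alpha)}\|f\|_{H^{p+1-\alpha}(\Omega)}.
\]
This order is optimal among all methods that sample $f$ at $n-1$ points (Corollary~\ref{cor:graded} and Proposition~\ref{prop:lower}).
\item[(d)] On suitable knots that are equispaced in $\log(x/(1-x))$, the same bound holds with $n/\log n$ in place of $n$. After a row scaling and a banded change of basis, the matrix is exactly Toeplitz, symmetric and positive definite (Theorem~\ref{thm:toeplitz}).
\end{enumerate}
The order in (c) persists, with stronger grading and on sufficiently fine meshes, for uniquely solvable problems with smooth advection and reaction coefficients. Property (a) and the algebraic rates in (b) also hold for the fractional Laplacian in a ball of $\RR^d$, with polyharmonic splines and arbitrary scattered points. All these results concern the weighted method. We prove nothing about the unweighted scheme of \cite{MDMS}, or about even degrees.

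Our starting point is the observation in \cite{MDMS} that fractional derivatives of cardinal B-splines can be written as inner products. We obtain an identity of this kind on arbitrary knots and up to the boundary. It comes from the known conformal covariance of the fractional Laplacian \cite{LY}: after suitable weighting, $L$ and the derivative of order $p+1$ that defines the splines become commuting positive operators. The idea of \cite{AW} then applies without any perturbation term. Weighted B-splines were used to impose boundary conditions in \cite{HRW}, and our change of variable is the usual one of sinc methods \cite{Stenger}.

Section~\ref{sec:prelim} collects the analytic tools, and Section~\ref{sec:inner} contains the inner product formula. In Section~\ref{sec:colloc} we prove well-posedness and the explicit error bounds. The maximum norm analysis is in Section~\ref{sec:max}, and the Toeplitz structure is described in Section~\ref{sec:symbol}. Section~\ref{sec:ext} deals with lower order terms and with the ball. Section~\ref{sec:concl} lists some open questions.

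\section{Preliminaries}\label{sec:prelim}

We first introduce a change of variable and the associated spaces (Section~\ref{sub:spaces}). We then express fractional derivatives in the new variable (Section~\ref{sub:mult}) and define the spline spaces (Section~\ref{sub:splines}). Throughout, $p=2k-1$ with an integer $k\ge2$, and
\[
s:=\frac\alpha2,\qquad \sigma:=k-s=\frac{p+1-\alpha}2,\qquad
\kappa:=s-\frac12,\qquad a:=s+\frac12,\qquad b:=k+\frac12 .
\]
Thus $\sigma>1$ and $0<\kappa<1/2$. Data and solutions are real-valued. Unless stated otherwise, $C$ and $c$ denote positive constants that may depend on $p$, $\alpha$ and the other exponents in a statement, but not on the knots or on the functions involved.

\subsection{The logistic variable}\label{sub:spaces}

We identify functions of $x\in\Omega$ with functions of
\[
t:=\log\frac{x}{1-x}\in\RR .
\]
We have $\dd x=w\,\dd t$ and $w=(2\cosh(t/2))^{-2}\le\e^{-|t|}$. If $y$ corresponds to $\tau$, then
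\begin{equation}\label{eq:sinh}
x-y=2\sqrt{w(x)w(y)}\,\sinh\frac{t-\tau}2 .
\end{equation}
The symbols $L^2$, $H^\ell$, the pairing $\langle\cdot,\cdot\rangle$ and the Fourier transform $\widehat v(\xi)=\int v\,\e^{-\i\xi t}\dd t$ refer to the variable $t\in\RR$. The spaces $L^2(\Omega)$ and $H^\ell(\Omega)$ refer to $x$. We denote by $\widetilde H^\rho(\Omega)$ the completion of $C_c^\infty(\Omega)$ in the norm
\[
|u|_\rho^2:=\int_\RR|(-\Delta)^{\rho/2}u|^2\,\dd x .
\]
Functions of $x$ are always extended by zero outside $\Omega$.

For $\gamma\in\RR$, let $H^\ell_\gamma:=w^\gamma H^\ell$, with norm $\|w^{-\gamma}v\|_{H^\ell}$. Up to equivalent norms, this is the intersection of the two spaces $\e^{\pm\gamma t}H^\ell$ if $\gamma\ge0$, and their sum if $\gamma\le0$. Let $m(\partial_t)$ be the Fourier multiplier with symbol $m(\i\xi)$. Suppose that $m$ is holomorphic on the strip $|\re z|\le|\gamma|$ and bounded there by $C(1+|z|)^\mu$. A shift of contour gives $\e^{\mp\gamma t}m(\partial_t)\e^{\pm\gamma t}=m(\partial_t\pm\gamma)$, and hence
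\begin{equation}\label{eq:strip}
\|m(\partial_t)v\|_{H_\gamma^{\ell-\mu}}\le C\|v\|_{H^\ell_\gamma}.
\end{equation}

\begin{lemma}\label{lem:embed}
For $\ell\ge1$ and $\epsilon>0$ we have $\|w^\epsilon f\|_{H^\ell}\le C\|f\|_{H^\ell(\Omega)}$.
\end{lemma}
\begin{proof}
By interpolation we may assume that $\ell$ is an integer. We have $|\partial_t^jw^\epsilon|\le Cw^\epsilon$ and $\|w^\epsilon f\|_{L^2}\le C\|f\|_\infty\le C\|f\|_{H^1(\Omega)}$. For $j\ge1$, the function $\partial_t^jf=(w\partial_x)^jf$ is a combination of $w^i\partial_x^if$, $1\le i\le j$, with bounded coefficients. Finally, $\|w^i\partial_x^if\|_{L^2}\le\|\partial_x^if\|_{L^2(\Omega)}$.
\end{proof}

\subsection{Fractional derivatives as Fourier multipliers}\label{sub:mult}

Define
\[
m_\rho(z):=\frac{\Gamma(\frac12+\rho+z)\,\Gamma(\frac12+\rho-z)}{\Gamma(\frac12+z)\,\Gamma(\frac12-z)},
\qquad P_\rho:=m_\rho(\partial_t).
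\]
For $\rho>0$ we have $m_\rho(\i\xi)>0$. By Stirling's formula, $|m_\rho(z)|$ is comparable to $(1+|z|)^{2\rho}$ on closed substrips of $|\re z|<1/2$. In particular, $P_\rho$ is an isomorphism from $H^\ell$ onto $H^{\ell-2\rho}$. The next lemma is the one-dimensional case of \cite[Theorem~1.7]{LY}, for which we give a direct proof.

\begin{lemma}\label{lem:conj}
Let $\rho>0$. The map $v\mapsto w^{\rho-1/2}v$ is a bijection from $H^\rho$ onto $\widetilde H^\rho(\Omega)$. For $v\in H^\rho$ we have
\begin{align}
(-\Delta)^\rho(w^{\rho-1/2}v)&=w^{-\rho-1/2}P_\rho v\quad\text{as distributions in }\Omega,\label{eq:conj}\\
|w^{\rho-1/2}v|_\rho^2&=\langle P_\rho v,v\rangle.\label{eq:isom}
\end{align}
\end{lemma}
\begin{proof}
Let $v\in C_c^\infty(\RR)$. We first prove \eqref{eq:conj} for $-1/2<\rho<0$. Put $\beta:=-2\rho$, so that $(-\Delta)^\rho$ is the convolution with $|x|^{\beta-1}/(2\Gamma(\beta)\cos\pi\rho)$. By \eqref{eq:sinh}, the left-hand side of \eqref{eq:conj} equals
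\[
\frac{w^{-\rho-1/2}}{2\Gamma(\beta)\cos\pi\rho}\int_\RR\Big|2\sinh\frac{t-\tau}2\Big|^{\beta-1}v(\tau)\,\dd\tau .
\]
For imaginary $z$, the beta integral and the reflection formula give
\begin{align*}
\frac1{\Gamma(\beta)}\int_0^\infty\Big(2\sinh\frac\tau2\Big)^{\beta-1}\e^{-z\tau}\dd\tau
&=\frac{\Gamma(\frac12+\rho+z)}{\Gamma(\frac12-\rho+z)}\\
&=\Gamma(\tfrac12+\rho+z)\Gamma(\tfrac12+\rho-z)\frac{\cos\pi(\rho-z)}\pi .
\end{align*}
Add the same expression at $-z$ and divide by $2\cos\pi\rho$. Since $\Gamma(\frac12+z)\Gamma(\frac12-z)=\pi/\cos\pi z$, the result is $m_\rho(z)$, as required.

At a fixed point of $\Omega$, both sides of \eqref{eq:conj} are holomorphic in $\re\rho>-1/2$, as their Fourier representations show. So \eqref{eq:conj} holds for all $\rho>0$. Multiplying it by $w^{\rho-1/2}v$ and integrating in $x$ gives \eqref{eq:isom}. The remaining claims follow by density.
\end{proof}

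The collocation method will be governed by the quotient
\[
M(z):=\frac{m_s(z)}{m_k(z)}=\frac{\Gamma(a+z)\Gamma(a-z)}{\Gamma(b+z)\Gamma(b-z)} .
\]
It is holomorphic and free of zeros for $|\re z|<a$, and $|M(z)|$ is comparable to $(1+|z|)^{-2\sigma}$ on closed substrips.

\begin{lemma}\label{lem:gamma}
For $\xi\in\RR$ the following inequalities hold:
\begin{enumerate}
\item[(i)] $m_s(\i\xi)\,m_\sigma(\i\xi)\le m_k(\i\xi)$;
\item[(ii)] $m_s(\i\xi)\,m_k(\i\xi)\ge\pi^{-2}\,\Gamma(a)^2\,\Gamma(b)^2\,(1+4\xi^2)$;
\item[(iii)] $|\arg M(\gamma+\i\xi)|\le\pi|\gamma|$ for $|\gamma|<1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\psi:=\Gamma'/\Gamma$. The function $\re\psi'$ is bounded and harmonic on $\re z\ge1/2$. By the reflection formula, its boundary value at $\frac12+\i\xi$ is $\pi^2/(2\cosh^2\pi\xi)$, so it is nonnegative on the half-plane. Hence $\rho\mapsto\log m_\rho(\i\xi)$, whose second derivative is $2\re\psi'(\frac12+\rho+\i\xi)$, is convex on $[0,\infty)$. It vanishes at $0$ and is therefore superadditive. As $s+\sigma=k$, this proves (i).

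The formula $|\Gamma(y+\i\xi)|^2=\Gamma(y)^2\prod_{j\ge0}(1+\xi^2/(y+j)^2)^{-1}$ shows that $m_s(\i\xi)\ge m_s(0)=\Gamma(a)^2/\pi$. Moreover,
\[
m_k(\i\xi)=\prod_{j=0}^{k-1}\big(\xi^2+(j+\tfrac12)^2\big)\ge(1+4\xi^2)\,\Gamma(b)^2/\pi,
\]
which gives (ii).

For (iii) we may assume $\gamma,\xi\ge0$. Then
\[
\arg M(\gamma+\i\xi)=\int_{-\gamma}^{\gamma}\im\big(\psi(a+y+\i\xi)-\psi(b+y+\i\xi)\big)\,\dd y .
\]
For $y\ge1/2$ we have
\[
0\le\im\psi(y+\i\xi)=\sum_{j\ge0}\frac{\xi}{(y+j)^2+\xi^2}\le\frac\pi2\tanh\pi\xi .
\]
Since $a-\gamma>1/2$, the integrand is at most $\pi/2$ in modulus.
\end{proof}

We can now define the solution space and the data space:
\[
\UU:=\{u=w^\kappa v:\ v\in H^{k+s}\},\qquad \FF:=\{f:\ w^af\in H^\sigma\}.
\]
Functions in $\FF$ are continuous in $\Omega$, and $H^\sigma(\Omega)\subset\FF$ by Lemma~\ref{lem:embed}. Lemma~\ref{lem:conj} with $\rho=s$ reads
\begin{equation}\label{eq:L}
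w^aL(w^\kappa v)=P_sv .
\end{equation}
Hence $L:\UU\to\FF$ is bijective, and $L^{-1}f$ is the usual solution of \eqref{eq:FDE} in $\widetilde H^s(\Omega)$. For $u_i=w^\kappa v_i\in\UU$ we set
\begin{equation}\label{eq:ip}
(u_1,u_2)_\UU:=\langle P_kv_1,P_sv_2\rangle
=\frac1{2\pi}\int_\RR m_k(\i\xi)\,m_s(\i\xi)\,\widehat{v_1}\,\overline{\widehat{v_2}}\,\dd\xi ,
\end{equation}
where the pairing is between $H^{-\sigma}$ and $H^\sigma$. This is an inner product, and $\|w^\kappa v\|_\UU$ is equivalent to $\|v\|_{H^{k+s}}$. Finally, the embedding $H^\alpha\subset L^\infty$ and \eqref{eq:strip} with $m=1/m_s$ give
\begin{equation}\label{eq:sup}
\|w^\kappa v\|_\infty\le C\|v\|_{H^\alpha_{-\kappa}}\le C\|w^\kappa P_sv\|_{L^2},\qquad v\in H^\alpha .
\end{equation}

\subsection{Weighted B-splines}\label{sub:splines}

Let $n\ge2$, and let $X$ be any sequence
\[
0=x_0<x_1<\dots<x_n=1,\qquad h:=\max_j\,(x_j-x_{j-1}).
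\]
For $1\le j\le n-1$ we write $t_j:=t(x_j)$ and $w_j:=w(x_j)$. Let $N_1^p,\dots,N_{n+p}^p$ be the B-splines of degree $p$ with simple knots $x_1,\dots,x_{n-1}$ and with knots of multiplicity $p+1$ at $0$ and $1$; see \cite{deBoor}. We set
\[
\mathbb S_X:={\rm span}\{N^p_{k+j}:\ j=1,\dots,n-1\},\qquad \WW_X:=w^{-\sigma}\,\mathbb S_X .
\]
The space $\mathbb S_X$ consists of the $C^{p-1}$ splines of degree $p$ whose derivatives of orders $0,\dots,k-1$ vanish at both endpoints. Near an endpoint, an element of $\WW_X$ is therefore $w^{\alpha/2}$ times a smooth function. The point $x_j$ is the middle knot of $N^p_{k+j}$. It is also its Greville abscissa when the knots of this B-spline are equispaced.

\section{Fractional derivatives of weighted splines}\label{sec:inner}

In this section we show that the value of $Lu$ at a knot is the inner product of $u$ with an element of $\WW_X$. Let $G(x,y)$ be the Green function of $(-1)^k\partial_x^{2k}$ in $H_0^k(\Omega)=\widetilde H^k(\Omega)$. The functions $G(\cdot,x_j)$ are $n-1$ linearly independent elements of $\mathbb S_X$. Hence
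\begin{equation}\label{eq:basis}
\varphi_j:=w_j^{1/2-k}\,w^{-\sigma}\,G(\cdot,x_j),\qquad j=1,\dots,n-1,
\end{equation}
form a basis of $\WW_X$. We also define
\[
\chi(t):=\frac{\e^{-at}\,(1-\e^{-t})_+^{\sigma-1}}{\Gamma(\sigma)},\qquad
\Phi(t):=\int_\RR\chi(\tau)\,\chi(\tau+t)\,\dd\tau .
\]
The substitution $y=\e^{-\tau}$ gives $\widehat\chi(\xi)=\Gamma(a+\i\xi)/\Gamma(b+\i\xi)$, so that $\widehat\Phi(\xi)=M(\i\xi)$. The same substitution and Euler's integral give
\begin{equation}\label{eq:hyper}
\Phi(t)=\frac{\Gamma(\alpha+1)\,\e^{-a|t|}}{\Gamma(\sigma)\Gamma(\alpha+1+\sigma)}\;
{}_2F_1\big(1-\sigma,\alpha+1;\alpha+1+\sigma;\e^{-|t|}\big).
\end{equation}

\begin{theorem}\label{thm:inner}
For every knot sequence we have $\WW_X\subset\UU$ and
\begin{equation}\label{eq:repr}
(\varphi_i,u)_\UU=w_i^a\,Lu(x_i),\qquad u\in\UU,\quad i=1,\dots,n-1 .
\end{equation}
Moreover,
\begin{equation}\label{eq:gram}
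w_i^a\,L\varphi_j(x_i)=(\varphi_i,\varphi_j)_\UU=\Phi(t_i-t_j).
\end{equation}
\end{theorem}
\begin{proof}
Since $\kappa+\sigma=k-1/2$, we have $\varphi_j=w^\kappa v_j$ with $w^{k-1/2}v_j=w_j^{1/2-k}G(\cdot,x_j)$. Lemma~\ref{lem:conj} with $\rho=k$ shows that $v_j\in H^k$ and
\begin{equation}\label{eq:dirac}
P_kv_j=w_j^{1/2-k}\,w^{k+1/2}\,\delta(x-x_j)=w_j\,\delta(x-x_j)=\delta(t-t_j).
\end{equation}
The Dirac mass belongs to $H^{-\sigma}$. So $v_j\in H^{2k-\sigma}=H^{k+s}$, that is, $\varphi_j\in\UU$. Formula \eqref{eq:repr} now follows from \eqref{eq:ip}, \eqref{eq:dirac} and \eqref{eq:L}. Finally, $P_sv_j=M(\partial_t)\delta(\cdot-t_j)=\Phi(\cdot-t_j)$, which gives \eqref{eq:gram}.
\end{proof}

\section{Collocation discretization on arbitrary knots}\label{sec:colloc}

The collocation method seeks $u_X\in\WW_X$ such that
\begin{equation}\label{eq:colloc}
Lu_X(x_i)=f(x_i),\qquad i=1,\dots,n-1 .
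\end{equation}
Its matrix in the weighted B-spline basis is
\[
A_X:=\big[L(w^{-\sigma}N^p_{k+j})(x_i)\big]_{i,j=1}^{n-1}.
\]
Let $B_X$ be the matrix whose entry $(i,j)$ is $(-1)^kw_i^{k-1/2}$ times the jump of $\partial_x^pN^p_{k+j}$ at $x_i$. This entry vanishes for $|i-j|>k$. By the definition of $G$, we have $w^{-\sigma}N^p_{k+j}=\sum_i(B_X)_{ij}\varphi_i$. Thus $B_X$ is a change of basis, and \eqref{eq:gram} gives
\begin{equation}\label{eq:factor}
A_X=D_X^{-1}K_XB_X,\qquad D_X:={\rm diag}(w_i^a),\qquad K_X:=\big[\Phi(t_i-t_j)\big]_{i,j=1}^{n-1}.
\end{equation}
We denote by $\Pi_X$ the orthogonal projector of $\UU$ onto $\WW_X$.

\begin{theorem}\label{thm:main}
Let $\alpha\in(1,2)$, let $p\ge3$ be odd, and let $X$ be any knot sequence. Then $K_X$ is symmetric positive definite, $A_X$ is invertible, and \eqref{eq:colloc} has a unique solution. If $f\in\FF$ and $u$ solves \eqref{eq:FDE}, then $u_X=\Pi_Xu$. In particular,
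\[
\|u_X\|_\UU\le\|u\|_\UU,\qquad \|u-u_X\|_\UU=\min_{\varphi\in\WW_X}\|u-\varphi\|_\UU .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:gram}, $K_X$ is the Gram matrix of a basis of $\WW_X$. Hence $A_X$ is invertible by \eqref{eq:factor}. By \eqref{eq:repr}, the equations \eqref{eq:colloc} state that $u-u_X$ is orthogonal to every $\varphi_i$.
\end{proof}

\begin{remark}
The method is an optimal recovery scheme in the sense of Golomb and Weinberger \cite{GW}. If $\|u\|_\UU\le1$, then the two functions $\pm(u-u_X)$ lie in the unit ball of $\UU$ and have zero data at the knots. Any method that uses only these data makes an error of at least $\|u-u_X\|$ on one of them, in any norm.
\end{remark}

We next estimate the error. The constants have the same form as those in \cite{SMS} for integer order norms. The argument that doubles the order is classical for splines and radial basis functions \cite{Schaback}.

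\begin{theorem}\label{thm:explicit}
In the setting of Theorem~\ref{thm:main}, let $f\in\FF$ and suppose that
\[
E_p(u):=\big\|w^{\alpha/2}\,\partial_x^{p+1}(w^\sigma u)\big\|_{L^2(\Omega)}<\infty .
\]
Then
\begin{align}
\|u-u_X\|_\UU&\le(h/\pi)^{(p+1-\alpha)/2}\,E_p(u),\label{eq:e1}\\
\|w^k(f-Lu_X)\|_{L^2(\Omega)}&\le(h/\pi)^{p+1-\alpha}\,E_p(u),\label{eq:e2}\\
\|u-u_X\|_\infty&\le\frac{2}{\Gamma(k+\frac12)}\,(h/\pi)^{(p+1-\alpha)/2}\,E_p(u).\label{eq:e3}
\end{align}
\end{theorem}
\begin{proof}
Write $u=w^\kappa v$ and $e:=u-u_X=w^\kappa v_e$. Set
\[
g:=P_sv_e=w^aLe,\qquad \Psi:=w^{\sigma-1/2}g=w^kLe .
\]
By Lemma~\ref{lem:conj} with $\rho=\sigma$ and by Lemma~\ref{lem:gamma}(i), we have $\Psi\in\widetilde H^\sigma(\Omega)$ and
\[
|\Psi|_\sigma^2=\langle P_\sigma P_sv_e,P_sv_e\rangle\le\langle P_kv_e,P_sv_e\rangle=\|e\|_\UU^2 .
\]
The function $\Psi$ vanishes at $x_0,\dots,x_n$. Wirtinger's inequality on each knot interval, followed by H\"older's inequality in the frequency variable, gives
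\[
\|\Psi\|_{L^2(\Omega)}\le\frac h\pi\,|\Psi|_1\le\frac h\pi\,\|\Psi\|_{L^2(\Omega)}^{1-1/\sigma}\,|\Psi|_\sigma^{1/\sigma}.
\]
Therefore
\begin{equation}\label{eq:zeros}
\|\Psi\|_{L^2(\Omega)}\le(h/\pi)^\sigma|\Psi|_\sigma\le(h/\pi)^\sigma\|e\|_\UU .
\end{equation}
Lemma~\ref{lem:conj} with $\rho=k$ gives $P_kv=(-1)^kw^{k+1/2}\partial_x^{2k}(w^\sigma u)$, which belongs to $L^2$ by assumption. Since $e$ is orthogonal to $u_X$,
\begin{align*}
\|e\|_\UU^2=(u,e)_\UU=\langle P_kv,g\rangle
&=(-1)^k\int_\Omega w^s\,\partial_x^{2k}(w^\sigma u)\,\Psi\,\dd x\\
&\le E_p(u)\,\|\Psi\|_{L^2(\Omega)} .
\end{align*}
Together with \eqref{eq:zeros}, this proves \eqref{eq:e1} and \eqref{eq:e2}. Finally, Fourier inversion, the Cauchy--Schwarz inequality and Lemma~\ref{lem:gamma}(ii) give
\[
\|e\|_\infty\le\|v_e\|_\infty
\le\Big(\frac1{2\pi}\int_\RR\frac{\dd\xi}{m_s(\i\xi)m_k(\i\xi)}\Big)^{1/2}\|e\|_\UU
\le\frac{\pi\,\|e\|_\UU}{2\,\Gamma(a)\Gamma(b)} .
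\]
As $\Gamma(a)>0.88>\pi/4$, we obtain \eqref{eq:e3}.
\end{proof}

The assumption $E_p(u)<\infty$ is compatible with the boundary singularities. Indeed, write $u=w^su_0$. It is known that $u_0\in C^\infty[0,1]$ if $f\in C^\infty[0,1]$ \cite{ABBM,Grubb}, and that $u_0$ is analytic on $[0,1]$ if $f$ is \cite{ABBM}. In both cases $w^\sigma u=w^ku_0$ is smooth up to the boundary. So \eqref{eq:e3} gives arbitrarily high order even on uniform knots.

\begin{corollary}\label{cor:exp}
Let $f$ be analytic on $[0,1]$. There are constants $C_0,C_1>0$, depending only on $f$ and $\alpha$, such that for all knot sequences and all odd $p\ge3$,
\[
\|u-u_X\|_\infty\le C_0\,(C_1hp)^{(p-1)/2}.
\]
In particular, if $h\le1/(3\e C_1)$ and $p$ is the largest odd integer not exceeding $1/(\e C_1h)$, then $\|u-u_X\|_\infty\le C_0\,\e^{3/2}\exp(-1/(2\e C_1h))$.
\end{corollary}
\begin{proof}
Choose $\varrho\in(0,1]$ such that $u_0$ is holomorphic, and bounded by some $M_0$, within distance $\varrho$ of $[0,1]$. There $|w|\le4$, so Cauchy's estimate gives $E_p(u)\le M_0\,(2k)!\,(4/\varrho^2)^k$. We insert this in \eqref{eq:e3} and use
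\[
\frac{(2k)!}{\Gamma(k+\frac12)}=\frac{4^kk!}{\sqrt\pi},\qquad k!\le k^{k-1},\qquad (h/\pi)^\sigma\le(h/\pi)^{k-1}.
\]
This yields
\[
\|u-u_X\|_\infty\le\frac{32M_0}{\sqrt\pi\,\varrho^2}\Big(\frac{16hk}{\pi\varrho^2}\Big)^{k-1},
\]
and both claims follow.
\end{proof}

\begin{remark}
Corollary~\ref{cor:exp} assumes exact data and exact arithmetic. On uniform knots with $p$ proportional to $n$, strong sensitivity to perturbations of the data must be expected \cite{PTK}. The sensitivity for fixed $p$ is estimated in the next section.
\end{remark}

\section{Optimal order in the maximum norm}\label{sec:max}

By \eqref{eq:e2}, the weighted residual has order $p+1-\alpha$ on all knot sequences. We now show that the maximum error has this order when the knots are refined at the boundary. For $r>0$ we define
\[
\delta_r(X):=\sup_{t\in\RR}\;w(t)^{1/r}\min\{1,|t-t_1|,\dots,|t-t_{n-1}|\},
\]
and we measure the separation of the knots by
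\[
\varepsilon(X):=\min\{1,\ t_2-t_1,\ \dots,\ t_{n-1}-t_{n-2}\}.
\]
The first lemma is a weighted form of the usual estimate for functions with scattered zeros; cf.\ \cite{NWW}.

\begin{lemma}\label{lem:sampling}
If $g\in H^\sigma$ vanishes at $t_1,\dots,t_{n-1}$, then
\[
\|w^{\sigma/r}g\|_{L^2}\le C\,\delta_r(X)^\sigma\,\|g\|_{H^\sigma}.
\]
\end{lemma}
\begin{proof}
Let $J=[i,i+1]$ with $i\in\ZZ$, and let $\eta$ be the maximum over $J$ of $\min\{1,|t-t_1|,\dots,|t-t_{n-1}|\}$. We claim that
\begin{equation}\label{eq:local}
\|g\|_{L^2(J)}\le C\eta^\sigma\|g\|_{H^\sigma(J)}.
\end{equation}
This is trivial if $\eta\ge1/4$. Otherwise, the points $t_j$ divide $J$ into pieces of length at most $2\eta$, and $g$ vanishes at an endpoint of each piece. Poincar\'e's inequality and the interpolation inequality on $J$ give
\[
\|g\|_{L^2(J)}\le2\eta\|g'\|_{L^2(J)}\le C\eta\,\|g\|_{L^2(J)}^{1-1/\sigma}\|g\|_{H^\sigma(J)}^{1/\sigma},
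\]
which proves \eqref{eq:local}. Since $|\partial_t\log w|\le1$, we have $\eta\max_Jw^{1/r}\le\e^{1/r}\delta_r(X)$. We conclude by multiplying \eqref{eq:local} by $\max_Jw^{\sigma/r}$, squaring, and using $\sum_J\|g\|_{H^\sigma(J)}^2\le C\|g\|_{H^\sigma}^2$.
\end{proof}

The second lemma shows that the projector remains bounded, on all knot sequences, in a range of weighted norms.

\begin{lemma}\label{lem:weighted}
Let $0\le\gamma<1/2$ and $u=w^\kappa v\in\UU$. Set $q:=P_kv$ and $g:=w^aL(u-\Pi_Xu)$. Then, whenever the right-hand sides are finite,
\begin{align}
\|g\|_{H^\sigma_\gamma}&\le C\,\|q\|_{H_\gamma^{-\sigma}},\label{eq:w1}\\
\|g\|_{H^\sigma_\gamma}&\le C\,\delta_r(X)^\sigma\,\|q\|_{H^0_{\gamma+\sigma/r}}.\label{eq:w2}
\end{align}
\end{lemma}
\begin{proof}
In both cases $q\in H_\gamma^{-\sigma}$. Write $\Pi_Xu=\sum_jc_j\varphi_j$. By \eqref{eq:dirac},
\[
g=M(\partial_t)\nu,\qquad \nu:=q-\sum_jc_j\,\delta(\cdot-t_j)\in H_\gamma^{-\sigma},
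\]
so $g\in H^\sigma_\gamma$. Let $\omega:=\e^{\mp\gamma t}$. Then $\widehat{\omega g}(\xi)=M(\pm\gamma+\i\xi)\,\widehat{\omega\nu}(\xi)$, and Lemma~\ref{lem:gamma}(iii) gives
\[
\langle\omega\nu,\omega g\rangle
\ge\frac{\cos\pi\gamma}{2\pi}\int_\RR\frac{|\widehat{\omega g}(\xi)|^2}{|M(\pm\gamma+\i\xi)|}\,\dd\xi
\ge c\,\|\omega g\|_{H^\sigma}^2 .
\]
Since $g(t_j)=0$ for all $j$, the left-hand side equals $\langle\omega q,\omega g\rangle$. This is at most $\|\omega q\|_{H^{-\sigma}}\|\omega g\|_{H^\sigma}$. By Lemma~\ref{lem:sampling}, it is also at most
\[
\|w^{-\sigma/r}\omega q\|_{L^2}\,\|w^{\sigma/r}\omega g\|_{L^2}
\le C\,\delta_r(X)^\sigma\,\|q\|_{H^0_{\gamma+\sigma/r}}\,\|\omega g\|_{H^\sigma}.
\]
Dividing by $\|\omega g\|_{H^\sigma}$ and adding the results for the two signs proves both estimates.
\end{proof}

\begin{theorem}\label{thm:max}
Let $\alpha\in(1,2)$, let $p\ge3$ be odd, and let $r>(p+1-\alpha)/\alpha$. There is a constant $C$, depending only on $p$, $\alpha$ and $r$, such that for every knot sequence and every $f\in H^{p+1-\alpha}(\Omega)$,
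\begin{equation}\label{eq:max}
\|u-u_X\|_\infty\le C\,\delta_r(X)^{p+1-\alpha}\,\|f\|_{H^{p+1-\alpha}(\Omega)} .
\end{equation}
Moreover, for arbitrary values $f(x_1),\dots,f(x_{n-1})$,
\begin{equation}\label{eq:stab}
\|u_X\|_\infty\le C\Big(1+\frac{\delta_r(X)}{\varepsilon(X)}\Big)^{\sigma}\max_j|f(x_j)| .
\end{equation}
\end{theorem}
\begin{proof}
Put $\lambda:=\sigma/r<s$ and $\gamma:=\max\{0,\lambda-\kappa\}$. Then
\[
0\le\gamma<1/2,\qquad \lambda-\gamma\le\kappa,\qquad \lambda+\gamma<a .
\]
Let $f\in\FF$, and let $q=M(\partial_t)^{-1}(w^af)$ and $g$ be as in Lemma~\ref{lem:weighted}. By \eqref{eq:sup}, and by Lemma~\ref{lem:sampling} applied to $w^{-\gamma}g$,
\begin{equation}\label{eq:step}
\|u-u_X\|_\infty\le C\|w^\kappa g\|_{L^2}\le C\|w^{\lambda-\gamma}g\|_{L^2}\le C\,\delta_r(X)^\sigma\|g\|_{H^\sigma_\gamma}.
\end{equation}
If $f\in H^{2\sigma}(\Omega)$, then \eqref{eq:strip} with $m=1/M$ and Lemma~\ref{lem:embed} give
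\[
\|q\|_{H^0_{\gamma+\lambda}}\le C\|w^{a-\gamma-\lambda}f\|_{H^{2\sigma}}\le C\|f\|_{H^{2\sigma}(\Omega)} .
\]
Combining this with \eqref{eq:w2} and \eqref{eq:step} proves \eqref{eq:max}.

For \eqref{eq:stab} we may assume $\max_j|f(x_j)|=1$. Write $\varepsilon:=\varepsilon(X)$, and fix $\zeta\in C_c^\infty(-\frac12,\frac12)$ with $\zeta\ge0$ and $\zeta(0)=1$. Since $u_X$ depends only on the values at the knots, we may replace $f$ by
\[
\sum_jf(x_j)\,\zeta\big((t-t_j)/\varepsilon\big).
\]
The terms have disjoint supports, so $|\partial_t^\ell f|\le C\varepsilon^{-\ell}$ for $0\le\ell\le k$. Hence $\|w^{a-\gamma}f\|_{H^\ell}\le C\varepsilon^{-\ell}$ for $\ell=0$ and $\ell=k$, and by interpolation for $\ell=\sigma$. Now \eqref{eq:strip} and \eqref{eq:w1} give $\|g\|_{H^\sigma_\gamma}\le C\varepsilon^{-\sigma}$. Also, $\|u\|_\infty\le C\|w^{\kappa+a}f\|_{L^2}\le C$ by \eqref{eq:sup}. Together with \eqref{eq:step}, these bounds prove \eqref{eq:stab}.
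\end{proof}

\begin{corollary}\label{cor:graded}
Let $p$, $\alpha$ and $r$ be as in Theorem~\ref{thm:max}, and let
\[
x_j=\frac{j^r}{j^r+(n-j)^r},\qquad j=0,\dots,n .
\]
Then $\|u_X\|_\infty\le C\max_j|f(x_j)|$ for all $n\ge2$. If $f\in H^{p+1-\alpha}(\Omega)$, then
\[
\|u-u_X\|_\infty\le C\,n^{-(p+1-\alpha)}\,\|f\|_{H^{p+1-\alpha}(\Omega)} .
\]
\end{corollary}
\begin{proof}
Write $t=r\log(y/(1-y))$, so that $t_j$ corresponds to $y=j/n$. Since $\dd t/\dd y\ge4r>4$, we have $\varepsilon(X)\ge2/n$. To bound $\delta_r(X)$ it suffices by symmetry to take $y\le1/2$, where $w^{1/r}\le\e^{t/r}\le2y$. If $y\le2/n$, this is at most $4/n$. If $y>2/n$, there is an interior knot with $y-1/n\le j/n\le y$, and then $|t-t_j|\le4r/(ny)$. Thus $\delta_r(X)\le8r/n$, and Theorem~\ref{thm:max} applies.
\end{proof}

A standard argument with bump functions shows that this order cannot be improved on the same class of source terms.

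\begin{proposition}\label{prop:lower}
Consider any $n-1$ points in $\Omega$, and any rule that assigns an approximate solution to the values of $f$ at these points. There is an $f$ with $\|f\|_{H^{p+1-\alpha}(\Omega)}\le1$ for which the maximum error is at least $c\,n^{-(p+1-\alpha)}$.
\end{proposition}
\begin{proof}
Divide $[\frac14,\frac34]$ into $2n$ equal intervals. At least $n$ of them contain no sample point in their interior; let $y_1,\dots,y_n$ be midpoints of such intervals. With $\zeta$ as above, put
\[
f(x):=c_*n^{-2\sigma}\sum_{i=1}^n\zeta\big(4n(x-y_i)\big).
\]
Interpolation between integer orders shows that $\|f\|_{H^{2\sigma}(\Omega)}\le1$ for a suitable $c_*>0$ independent of $n$. The classical identity $Lw^s=\Gamma(\alpha+1)$ (see \cite{ABBM}) and the symmetry of $L$ give
\[
\Gamma(\alpha+1)\,\|u\|_\infty\ge\int_\Omega u\,Lw^s\,\dd x=\int_\Omega f\,w^s\,\dd x\ge c\,n^{-2\sigma}.
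\]
The rule returns the same function for $f$ and $-f$, so its error is at least $\|u\|_\infty$ for one of them.
\end{proof}

\section{Toeplitz structure and spectral symbol}\label{sec:symbol}

By \eqref{eq:factor}, the entries of $K_X$ depend only on the differences $t_i-t_j$. We therefore consider the knots
\begin{equation}\label{eq:logistic}
x_j=\frac1{1+\e^{-(j-n/2)H}},\qquad j=1,\dots,n-1,\qquad H:=\frac{2r\log n}{n},
\end{equation}
which are refined geometrically towards both endpoints. We write $T_N(F)$ for the $N\times N$ Toeplitz matrix whose entry $(i,j)$ is the $(i-j)$-th Fourier coefficient of $F$.

\begin{theorem}\label{thm:toeplitz}
Let $p$, $\alpha$ and $r$ be as in Theorem~\ref{thm:max}, and let $X$ be given by \eqref{eq:logistic}. Then $K_X=T_{n-1}(F_H)$, where
\begin{equation}\label{eq:symbol}
F_H(\theta)=\frac1H\sum_{l\in\ZZ}
\left|\frac{\Gamma\big(\frac{\alpha+1}2+\i\frac{\theta+2l\pi}H\big)}{\Gamma\big(\frac{p+2}2+\i\frac{\theta+2l\pi}H\big)}\right|^2 .
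\end{equation}
All eigenvalues of $K_X$ lie in the range of $F_H$, and
\begin{equation}\label{eq:symbol-bounds}
c\le H\,(1+|\theta|/H)^{p+1-\alpha}\,F_H(\theta)\le C,\qquad|\theta|\le\pi .
\end{equation}
Moreover, $\|u_X\|_\infty\le C\max_j|f(x_j)|$, and for $f\in H^{p+1-\alpha}(\Omega)$,
\[
\|u-u_X\|_\infty\le C\Big(\frac{\log n}n\Big)^{p+1-\alpha}\|f\|_{H^{p+1-\alpha}(\Omega)} .
\]
\end{theorem}
\begin{proof}
The series \eqref{eq:symbol} is $H^{-1}\sum_l\widehat\Phi((\theta+2l\pi)/H)$. Its $j$-th Fourier coefficient is
\[
\frac1{2\pi}\int_\RR\widehat\Phi(\xi)\,\e^{-\i jH\xi}\,\dd\xi=\Phi(jH),
\]
so $K_X=T_{n-1}(F_H)$. Every Rayleigh quotient of this matrix is an average of the continuous function $F_H$, which locates the eigenvalues. The term $l=0$ of the series satisfies \eqref{eq:symbol-bounds}. The other terms add up to at most $CH^{2\sigma-1}$, which is bounded by a multiple of the term $l=0$ because $H\le r$.

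For $|t|\le(n/2-1)H$, the distance from $t$ to the nearest $t_j$ is at most $H/2$. For the other values of $t$ we have $w^{1/r}\le\e^{-(n/2-1)H/r}\le\e/n$. Hence $\delta_r(X)\le CH$, while $\varepsilon(X)\ge cH$. Theorem~\ref{thm:max} gives the last two claims.
\end{proof}

\begin{remark}
On the knots \eqref{eq:logistic}, assembling $K_X$ takes $n-1$ evaluations of \eqref{eq:hyper}. The coefficients of $u_X$ in the basis \eqref{eq:basis} can then be computed by the algorithm in \cite{AG} with $O(n\log^2n)$ arithmetic operations. This count is independent of $p$ and $\alpha$.
\end{remark}

\begin{remark}
Since $|\xi|^{2\sigma}M(\i\xi)\to1$ as $|\xi|\to\infty$, dominated convergence gives, for $0<|\theta|\le\pi$,
\[
\lim_{H\to0}H^{\alpha-p}\Big(2\sin\frac\theta2\Big)^{p+1}F_H(\theta)
=\sum_{l\in\ZZ}|\theta+2l\pi|^\alpha\Big(\frac{\sin(\theta/2+l\pi)}{\theta/2+l\pi}\Big)^{p+1}.
\]
The right-hand side is the symbol $f^{p,\alpha}$ found in \cite{MDMS} for uniform knots. There the Toeplitz matrix comes with a boundary correction and with outliers, and $K_X$ has neither.
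\end{remark}

\section{Lower order terms and higher dimensions}\label{sec:ext}

\subsection{Advection and reaction}

Let $c_0,c_1\in C^\infty[0,1]$, and replace $L$ in \eqref{eq:FDE} and \eqref{eq:colloc} by
\[
\mathcal Lu:=Lu+c_1u'+c_0u .
\]
We keep the same space $\WW_X$ and the same collocation points. In this subsection, constants may also depend on $c_0$ and $c_1$.

\begin{theorem}\label{thm:adr}
Let $\alpha\in(1,2)$, let $p\ge3$ be odd, and assume that $\mathcal L$ is injective on $\UU$. There is an $h_0>0$ such that, for every knot sequence with $h\le h_0$ and every $f\in\FF$, the continuous and the discrete problem have unique solutions $u\in\UU$ and $u_X\in\WW_X$, and
\begin{equation}\label{eq:quasi}
\|u-u_X\|_\UU\le C\min_{\varphi\in\WW_X}\|u-\varphi\|_\UU .
\end{equation}
If in addition $r\ge(p+1-\alpha)/(\alpha-1)$ and $f\in H^{p+1-\alpha}(\Omega)$, then \eqref{eq:max} holds.
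\end{theorem}
\begin{proof}
By \eqref{eq:L} we have $w^a\mathcal L(w^\kappa v)=(P_s+R)v$, where
\[
Rv:=w^{2\kappa}\big(c_1\,\partial_tv+\kappa(1-2x)\,c_1v+w\,c_0v\big).
\]
The operator $R$ is bounded from $H^\ell_\gamma$ to $H^{\ell-1}_{\gamma+2\kappa}$ for all $\ell$ and $\gamma$. Since $\alpha>1$ and $\kappa>0$, it is compact from $H^{\ell+\alpha}$ to $H^\ell$. An element of the kernel of $P_s+R$ satisfies $v=-P_s^{-1}Rv$. It therefore belongs to every $H^\ell$, and vanishes by assumption. So $P_s+R:H^{\ell+\alpha}\to H^\ell$ is an isomorphism for every $\ell$.

The operator $\mathcal K:=L^{-1}(\mathcal L-L)$ is compact on $\UU$, and $I+\mathcal K$ is invertible. By \eqref{eq:repr}, the discrete problem is equivalent to
\[
(I+\Pi_X\mathcal K)\,u_X=\Pi_XL^{-1}f .
\]
By \eqref{eq:e1} and the density of $C_c^\infty(\Omega)$ in $\UU$, we have $\Pi_X\to I$ strongly as $h\to0$, uniformly over the knot sequences. Hence $\|(I-\Pi_X)\mathcal K\|\to0$, and $I+\Pi_X\mathcal K$ has a uniformly bounded inverse for $h\le h_0$. Estimate \eqref{eq:quasi} follows from $(I+\Pi_X\mathcal K)(u-u_X)=u-\Pi_Xu$.

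Now let $\sigma/r\le\kappa$ and $\|f\|_{H^{2\sigma}(\Omega)}=1$, and write $\delta_r:=\delta_r(X)$ and $u=w^\kappa v$. Lemma~\ref{lem:embed} gives $\|w^af\|_{H_\kappa^{2\sigma}}\le C$, and hence $\|v\|_{H^{2k}}\le C$. Therefore $P_sv=w^af-Rv$ is bounded in $H^{2\sigma}_\kappa$, and $\|P_kv\|_{H^0_\kappa}\le C$ by \eqref{eq:strip}. From \eqref{eq:w2} with $\gamma=0$ and from \eqref{eq:quasi} we get $\|u-u_X\|_\UU\le C\delta_r^\sigma$.

Write $u-u_X=w^\kappa v_e$. The residual $g:=(P_s+R)v_e$ vanishes at the knots and satisfies $\|g\|_{H^\sigma}\le C\delta_r^\sigma$. So $\|w^\kappa g\|_{L^2}\le C\delta_r^{2\sigma}$ by Lemma~\ref{lem:sampling}. We split
\[
v_e=v^{(1)}+v^{(2)},\qquad v^{(1)}:=P_s^{-1}g,\qquad v^{(2)}:=-(P_s+R)^{-1}Rv^{(1)} .
\]
By \eqref{eq:sup}, $\|v^{(1)}\|_{H^\alpha_{-\kappa}}\le C\delta_r^{2\sigma}$. Moreover,
\[
\|v^{(2)}\|_{H^\alpha}\le C\|Rv^{(1)}\|_{L^2}\le C\|v^{(1)}\|_{H^\alpha_{-\kappa}}.
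\]
Thus $\|w^\kappa v_e\|_\infty\le C\delta_r^{2\sigma}$.
\end{proof}

\begin{remark}
The injectivity assumption holds if $c_0-c_1'/2\ge0$, because
\[
\langle(P_s+R)v,v\rangle=|u|_s^2+\int_\Omega(c_0-c_1'/2)\,u^2\,\dd x,\qquad u=w^\kappa v\in\UU .
\]
This covers the problem with constant advection and positive constant reaction mentioned in \cite{MDMS}.
\end{remark}

\subsection{Scattered points in a ball}

Let $\Omega$ now be the unit ball of $\RR^d$, $d\ge2$, and let
\[
L:=(-\Delta)^s,\qquad w:=\frac{1-|x|^2}2 .
\]
Choose the integer $k$ so that $\sigma=k-s>d/2$. Let $G$ be the Green function of $(-\Delta)^k$ in $H_0^k(\Omega)$, which is given explicitly by Boggio's formula \cite{GGS}. For distinct points $x_1,\dots,x_N\in\Omega$ we define the weighted polyharmonic splines
\[
\varphi_j:=w_j^{d/2-k}\,w^{-\sigma}\,G(\cdot,x_j),\qquad \WW_X:={\rm span}\{\varphi_1,\dots,\varphi_N\},
\]
and we put $h:=\sup_{x\in\Omega}\dist(x,\{x_1,\dots,x_N\}\cup\partial\Omega)$.

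The role of the $t$-axis is taken by the hyperbolic space, that is, by $\Omega$ with the metric $w^{-2}|\dd x|^2$ and its Laplacian $\Delta_{\mathbb H}$. We understand $H^\ell$ and $\langle\cdot,\cdot\rangle$ with respect to this metric, and we set
\[
P_\rho:=m_\rho\Big(\i\sqrt{-\Delta_{\mathbb H}-(d-1)^2/4}\,\Big).
\]
Lu and Yang \cite[Theorem~1.7]{LY} proved that, for all $\rho>0$ and $v\in C_c^\infty(\Omega)$,
\begin{equation}\label{eq:LY}
(-\Delta)^\rho(w^{\rho-d/2}v)=w^{-\rho-d/2}P_\rho v\quad\text{in }\Omega .
\end{equation}
Let $\UU:=w^{s-d/2}H^{k+s}$, with the inner product $\langle P_kv_1,P_sv_2\rangle$ for $u_i=w^{s-d/2}v_i$.

\begin{theorem}\label{thm:ball}
Let $\alpha\in(1,2)$ and $k>(\alpha+d)/2$. For any distinct points of the ball, the matrix $[w_i^{s+d/2}L\varphi_j(x_i)]_{i,j=1}^N$ is symmetric positive definite. If $f\in C^\infty(\overline\Omega)$, then the collocation solution $u_X\in\WW_X$ is the orthogonal projection in $\UU$ of the solution $u\in\widetilde H^s(\Omega)$ of $Lu=f$. Moreover, $E:=\|w^s\Delta^k(w^\sigma u)\|_{L^2(\Omega)}$ is finite, and
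\[
|u-u_X|_s\le C\|u-u_X\|_\UU\le Ch^{k-\alpha/2}E,\qquad
\|w^k(f-Lu_X)\|_{L^2(\Omega)}\le Ch^{2k-\alpha}E,
\]
with constants depending only on $d$, $k$ and $\alpha$.
\end{theorem}
\begin{proof}
By \eqref{eq:LY} and density, Lemma~\ref{lem:conj} holds with $d/2$ in place of $1/2$ in the powers of $w$. Write $\varphi_j=w^{s-d/2}v_j$. As in \eqref{eq:dirac}, $P_kv_j=w_j^d\,\delta(x-x_j)$ is the Dirac mass for the hyperbolic volume $w^{-d}\dd x$. It belongs to $H^{-\sigma}$ because $\sigma>d/2$. Hence the $\varphi_j$ are linearly independent elements of $\UU$, and
\[
(\varphi_j,u)_\UU=w_j^{s+d/2}Lu(x_j),\qquad u\in\UU .
\]
So the matrix is a Gram matrix, and collocation is an orthogonal projection.

For smooth $f$, the function $w^{s+d/2}f$ and all its covariant derivatives are $O(w^{s+d/2})$, and so are square integrable. Thus $u\in\UU$. Furthermore, $u/w^s\in C^\infty(\overline\Omega)$ by \cite{Grubb}, so $E<\infty$. Put $e:=u-u_X$ and $\Psi:=w^kLe$. Lemma~\ref{lem:gamma}(i) and the spectral theorem give, as in the proof of Theorem~\ref{thm:explicit},
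\[
\Psi\in\widetilde H^\sigma(\Omega),\qquad|\Psi|_\sigma\le\|e\|_\UU,\qquad
\|e\|_\UU^2=\int_\Omega w^s(-\Delta)^k(w^\sigma u)\,\Psi\,\dd x\le E\,\|\Psi\|_{L^2(\Omega)} .
\]

It remains to replace \eqref{eq:zeros}. Tile $\RR^d$ by closed cubes of side $2h$. Each of them contains a zero of $\Psi$. On the unit cube $Q$, the Sobolev and Poincar\'e inequalities give $\|\phi\|_{L^2(Q)}\le C\|\nabla\phi\|_{H^{\sigma-1}(Q)}$ for every $\phi\in H^\sigma(Q)$ that has a zero. Scaling and summing, we obtain
\[
\|\Psi\|_{L^2(\Omega)}\le C\big(h|\Psi|_1+h^\sigma|\Psi|_\sigma\big).
\]
Since $h|\Psi|_1\le\|\Psi\|_{L^2(\Omega)}^{1-1/\sigma}(h^\sigma|\Psi|_\sigma)^{1/\sigma}$, Young's inequality gives $\|\Psi\|_{L^2(\Omega)}\le Ch^\sigma|\Psi|_\sigma$. The bounds for $\|e\|_\UU$ and for $\Psi$ follow. Finally, $m_k(0)\,|e|_s^2\le\|e\|_\UU^2$.
\end{proof}

\begin{remark}
The scheme in Theorem~\ref{thm:ball} is a square kernel collocation method of Kansa type. With standard radial kernels, such methods can have singular matrices for some point sets, already for local operators \cite{HS}.
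\end{remark}

\section{Conclusion and future perspective}\label{sec:concl}

We have shown that nodal collocation of the Riesz fractional equation with suitably weighted B-splines of odd degree $p\ge3$ is an orthogonal projection, for every knot sequence and every $\alpha\in(1,2)$. The knots can therefore be chosen for accuracy or for structure without any risk of a singular system. For source terms in $H^{p+1-\alpha}(\Omega)$, algebraically graded knots give the optimal order $p+1-\alpha$ in the maximum norm. The knots \eqref{eq:logistic} give this order up to a logarithmic factor, together with an exact Toeplitz structure.

Several questions remain open. The projection property uses that $p+1$ is even, and we do not know a counterpart for even degrees on arbitrary knots. Theorems~\ref{thm:main} and~\ref{thm:explicit} are explicit in $p$ and $\alpha$, but we have not tracked this dependence in Theorem~\ref{thm:max}. By \eqref{eq:symbol-bounds}, the Toeplitz matrix has condition number $O(H^{-(p+1-\alpha)})$, so preconditioning and the behavior in finite precision deserve a numerical study, which we have not carried out. Finally, the compactness argument in Theorem~\ref{thm:adr} suggests extending Theorem~\ref{thm:ball} to smooth planar domains by means of conformal geometry maps.

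\end{document}
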